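# Short proofs of the $O(n\log n)$ time bound for the scale estimators $S_n$ and $Q_n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Croux and Rousseeuw (1992) showed that the scale estimators $S_n$ and $Q_n$ can be computed deterministically in $O(n\log n)$ time and $O(n)$ space. We give a short proof, counting real subtractions and comparisons at unit cost, in which the only data structure besides arrays is a binary heap. The main step is a greedy algorithm for $Q_n$ that approaches the answer from below and needs no special treatment of ties.

## 1. INTRODUCTION

The estimators $S_n$ and $Q_n$ of Rousseeuw and Croux (1993) are as resistant to outliers as the median absolute deviation, and more efficient at the gaussian model. Both are built from the distances $|x_i-x_j|$, so evaluating their definitions takes quadratic time. Croux and Rousseeuw (1992) showed that this can be avoided.

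**Theorem.** *For any real sample of size $n\ge2$, ties allowed, the following can be computed deterministically in worst-case time $O(n\log n)$ and space $O(n)$:*

(a) *the estimator $S_n$, together with its $n$ inner medians;*

(b) *the $k$-th smallest of the distances $|x_i-x_j|$, $i<j$, for any given $1\le k\le\binom n2$, and in particular $Q_n$.*

As usual, a real number or an integer of $O(\log n)$ bits occupies one cell, and arithmetic and comparisons have unit cost. The only outside result we use is the binary heap (Williams 1964). On $m\le n$ items it takes $O(m)$ space, is built in $O(m\log n)$ time, and lets us find and change the smallest key in $O(\log n)$ time. It also sorts $n$ numbers within the bounds of the Theorem.

The difficulty lies in (b), which amounts to selection in a matrix with sorted rows and columns. Croux and Rousseeuw used the method of Johnson and Mizoguchi (1978), which needs weighted medians and the linear-time selection of Blum et al. (1973). The simplest alternatives known to us are those of Frederickson and Johnson (1984), who repeatedly quarter square blocks, and of Mirzaian and Arjomandi (1985), who recurse on every other row and column. Cafaro et al. (2021) applied the latter to $Q_n$. All three methods enclose the answer from both sides, and must then bound the number of candidates in between.

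Our algorithm keeps no candidates and no upper bound. It marks square blocks greedily, in decreasing sizes, and one counting inequality shows that it never marks an entry larger than the answer. The square blocks come from Frederickson and Johnson, and the inequality is one half of the kind of estimate used by them and by Mirzaian and Arjomandi. A greedy method with halved steps was used by Hochbaum (1994) for resource allocation. Kaplan et al. (2019, Section 4.2) also work from below, with blocks inside single rows and with soft heaps. Nunkesser (2026) uses a heap of rows to update $Q_n$ when its rank changes little. What we add is a combination of these ideas in which square blocks and a fixed stopping rule make an ordinary heap sufficient.

For (a), we replace the search in two sorted arrays, which Croux and Rousseeuw adapted from Shamos (1976), by a sliding window. This is a folklore way of finding nearest neighbors on a line, and we claim no novelty for it.

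Throughout, $[\,\cdot\,]$ is the integer part and

$$h=[n/2]+1,\qquad g=[(n+1)/2]=n-h+1\le h .$$

We omit the consistency and finite-sample factors, which are given positive numbers depending only on $n$. Both algorithms begin by sorting, so we assume $x_1\le\dots\le x_n$. The Theorem follows from Propositions 2 and 4. Propositions 1 and 3 are the breakdown results stated by Croux and Rousseeuw. We prove them for completeness, but the Theorem does not depend on them.

## 2. THE ESTIMATOR $S_n$

Let the inner median $a_i$ be the $h$-th smallest of $|x_i-x_1|,\dots,|x_i-x_n|$. Then $S_n$ is the $g$-th smallest of $a_1,\dots,a_n$.

**Breakdown point:** We write $\varepsilon_n^+$ for the smallest fraction of observations whose replacement can make an estimator arbitrarily large, and $\varepsilon_n^-$ for the smallest fraction that can bring it arbitrarily close to zero.

**Proposition 1.** *The estimator $S_n$ has $\varepsilon_n^+=[(n+1)/2]/n$ at every sample, and $\varepsilon_n^-=[n/2]/n$ at every sample without ties.*

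*Proof.* If fewer than $g$ points are replaced, at least $h\ge g$ original points remain, and their inner medians are at most the original range. Replacing $g$ points by $M,2M,\dots,gM$ with $M\to\infty$ sends all inner medians to infinity. Replacing $h-1$ points by copies of another one makes $h$ inner medians zero. Finally, let $\delta>0$ be the smallest gap in the original sample. After at most $h-2$ replacements, an open interval of length $\delta$ holds at most $h-1$ points, so all inner medians are at least $\delta/2$. ∎

**An efficient algorithm:** An interval contains at least $h$ observations exactly when it contains one of the windows $x_l,\dots,x_{l+h-1}$, where $1\le l\le g$. Hence

$$a_i=\min_{1\le l\le g}\rho_i(l),\qquad \rho_i(l)=\max(x_i-x_l,\ x_{l+h-1}-x_i). \tag{1}$$

We slide the window to the right as long as the point that leaves is to be exchanged for a better one.

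```
p := 1
for i := 1, ..., n
    while p < g and x[i]-x[p] > x[p+h]-x[i]
        p := p+1
    a[i] := max(x[i]-x[p], x[p+h-1]-x[i])
sort a copy of a and return its g-th element
```

**Proposition 2.** *On sorted data, this algorithm finds $a_1,\dots,a_n$ in $O(n)$ time and $S_n$ in $O(n\log n)$ time, using $O(n)$ space.*

*Proof.* For $l<g$, consider the test $x_i-x_l>x_{l+h}-x_i$. If it holds, then $\rho_i(l+1)\le x_i-x_l\le\rho_i(l)$. If it fails, then $\rho_i(l)\le x_{l+h}-x_i\le\rho_i(l+1)$.

A test that holds continues to hold when $i$ increases or $l$ decreases. So when the while loop ends, the test holds for all $l<p$ and fails for all $p\le l<g$. Thus $p$ minimizes $\rho_i$, and (1) gives $a_i=\rho_i(p)$. Since $p$ is increased fewer than $g$ times in all, the sweep takes $O(n)$ time, and only the final sort remains. ∎

## 3. THE ESTIMATOR $Q_n$

The estimator $Q_n$ is the $k$-th smallest of the distances $|x_i-x_j|$, $i<j$. The standard choice is $k=\binom h2$.

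**Proposition 3.** *If $\binom{h-1}2<k\le\binom h2$ and the sample has no ties, then $Q_n$ has the breakdown points given in Proposition 1.*

*Proof.* Take the four cases in the proof of Proposition 1. In the first, at least $\binom h2$ distances stay bounded, and in the second only $\binom{h-1}2$ do. In the third, $\binom h2$ distances vanish. In the fourth, each of the $m\le h-2$ new points is closer than $\delta/2$ to at most one original point. So at most $\binom m2+m\le\binom{h-1}2$ distances are below $\delta/2$. ∎

**Computation of $Q_n$:** Like Croux and Rousseeuw, we use the $n\times n$ matrix

$$U(i,j)=x_i-x_{n+1-j},$$

whose entries are computed when needed. Its rows and columns are nondecreasing. Its entries are the $\binom n2$ distances, their negatives, and $n$ zeros. The $k$-th smallest distance is therefore the $K$-th smallest entry of $U$, where $K=k+n(n+1)/2$. Call this entry $t^*$.

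Let $i,j\in\{1,\dots,n\}$ be multiples of $s$. The *$s$-block with corner $(i,j)$* consists of the $s^2$ positions $(u,v)$ with $i-s<u\le i$ and $j-s<v\le j$. The $s$-blocks are disjoint, and each has its largest entry at its corner. We call a block *low* if that entry is at most $t^*$.

**Lemma.** *The low $s$-blocks cover at least $K-2n(s-1)$ positions.*

*Proof.* At least $K$ positions hold an entry $\le t^*$. At most $2n(s-1)$ of them lie in the first $s-1$ rows or columns. For each of the others, round both coordinates down to multiples of $s$. This cannot increase the entry, so it gives the corner of a low block. At most $s^2$ positions are rounded to the same corner, and that corner's block covers $s^2$ positions. ∎

So while fewer than $K-2n(s-1)$ positions have been marked, some low $s$-block is not fully marked, and it is safe to take the available block with the smallest corner entry. We do this until the bound is reached, and then halve $s$. At $s=1$ the bound is $K$ itself.

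In the listing, the first $r_i$ positions of row $i$ are the marked ones, and $2^L$ is the largest power of two not exceeding $n$. We put $U(i,j)=+\infty$ for $j>n$.

```
1  r[1..n] := 0;  count := 0;  t := -infinity
2  for s := 2^L, ..., 4, 2, 1
3      build a heap on i = s, 2s, ..., [n/s]s with keys U(i, r[i]+s)
4      while count < K - 2n(s-1)
5          let i have the smallest key;  t := max(t, key of i)
6          add s to each of r[i-s+1], ..., r[i];  count := count + s*s
7          change the key of i to U(i, r[i]+s)
8  return t
```

**Proposition 4.** *Let $U$ be any real $n\times n$ matrix with nondecreasing rows and columns, whose entries can each be evaluated in constant time. For $1\le K\le n^2$, this algorithm returns the $K$-th smallest entry $t^*$ in $O(n\log n)$ time and $O(n)$ space.*

*Proof.* We show that at each test in line 4,

> the marked positions form a union of $s$-blocks, their number is `count`, their entries are at most $t$, and $t\le t^*$.

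This holds at the start. It survives the halving of $s$, since each block splits into four. It also implies that, for $i$ a multiple of $s$, the numbers $r_{i-s+1},\dots,r_i$ all equal the same multiple of $s$. Hence the key of $i$ is the corner entry of the first unmarked block in these rows, or $+\infty$ if there is none.

Suppose that the test succeeds. By the Lemma, some low block is unmarked. The first unmarked block in the same rows is then low as well, so the smallest key is at most $t^*$. Lines 5 and 6 therefore mark a new low block and raise $t$ to its largest entry if necessary. This preserves the statement. After the phase $s=1$ we have `count` $\ge K$, so at least $K$ entries are $\le t$. Thus $t\ge t^*$, and hence $t=t^*$.

To bound the time, note that phase $s$ begins with `count` $\ge K-2n(2s-1)$. This is the exit condition of the preceding phase. It also holds in the first phase, where $2s-1\ge n$ makes the right side negative. So `count` is at most $2ns$ short of the bound in line 4. Each step adds $s^2$, so the phase has at most $\lceil 2n/s\rceil$ steps, each costing $O(\log n+s)$. Including line 3, the phase costs $O((n/s)\log n+n)$. Summing over $s=1,2,4,\dots,2^L$ gives $O(n\log n)$. Only $r$, one heap and a few scalars are stored. ∎

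This completes the proof of the Theorem.

**Example:** For the sample $(0,1,3,7)$ we have $k=3$ and $K=13$, and $U$ is shown in Figure 1. The phase $s=4$ does nothing. The phase $s=2$ must reach 5 positions, and marks the blocks with corner entries $-2$ and $1$. The phase $s=1$ then marks $-4,0,0,2,3$. The result is 3, the third of the distances $1,2,3,4,6,7$.

$$\left(\begin{array}{rr|rr}-7&-3&-1&0\\-6&\mathbf{-2}&0&\mathbf{1}\\ \hline -4&0&2&3\\0&\mathbf{4}&6&\mathbf{7}\end{array}\right)$$

Figure 1: The matrix $U$ of the example, with its 2-blocks and their corners.

## 4. COMPUTATION TIMES

We report operation counts only, and make no claim about measured speed. Apart from its two sorts, the algorithm for $S_n$ makes fewer than $n+g$ window tests. After one sort, the algorithm for $Q_n$ makes at most

$$\sum_{l=0}^{L}\lceil 2n/2^l\rceil\le 4n+\log_2 n$$

steps. Its heaps start with fewer than $2n$ items altogether, so it evaluates at most $6n+\log_2 n$ entries of $U$.

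Table 1 compares what the various methods for $Q_n$ have to do, and hence what their proofs have to justify.

Table 1: Ingredients of deterministic algorithms for selection in $U$.

| Method | Approach | Work in one round | Subroutines |
|---|---|---|---|
| Johnson and Mizoguchi | both sides | weighted median of row medians, two rank counts, three-way branch | linear-time selection |
| Frederickson and Johnson | both sides | split blocks, discard by their minima, discard by their maxima | selection |
| Mirzaian and Arjomandi | both sides | recurse for two ranks, count both ranks, list and select among the entries in between | selection |
| Kaplan et al. | from below | select among the last entries of row segments, shift the rows | soft heap, linear-time selection |
| Section 3 | from below | repeatedly mark the block with the smallest key | binary heap |

In the second and third methods, sorting may replace selection if $O(n\log n)$ time is enough, but the two-sided argument remains. With linear-time selection, those two methods take only $O(n)$ time on data that are already sorted. Our bound remains $O(n\log n)$ in that case. For unsorted data, which is the setting of the Theorem, all five methods have the same bound.
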